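# Online Rounding via Exponential Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictions can help an online scheduler beat worst case lower bounds. Lattanzi, Lavastida, Moseley and Vassilvitskii showed that one learned weight per machine yields a good fractional schedule. Their main theorem rounds any fractional schedule on $m$ machines online, losing a factor $O((\log\log m)^3)$ in the makespan. Li and Xian improved the factor to the optimal $O(\log\log m/\log\log\log m)$. Both proofs combine several rounding procedures with a graph shattering argument.

We give an elementary proof of the optimal bound, for unrelated machines. The algorithm keeps prices that grow exponentially with load, and samples from the fractional assignment after discarding the expensive options. The analysis is one induction, which shows that the prices themselves have exponential tails. The algorithm needs no estimate of the makespan.

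## 1 Introduction

Workloads tend to repeat, so a scheduler can often learn in advance which machines will be in demand. Lattanzi, Lavastida, Moseley and Vassilvitskii [9] made this precise for makespan minimization under restricted assignment, where the best competitive ratio without predictions is $\Theta(\log m)$ [4]. They first turn predicted machine weights into a fractional schedule, and then round that schedule as it is produced.

The first step is short, and we include a proof to keep the paper self-contained.

**Theorem 1.1.** (Theorem 3.1 restated) *Given the optimal makespan* OPT *and predictions of good machine weights with error $\eta$, a deterministic online algorithm finds a fractional assignment of makespan $O(1+\log\eta)\cdot\mathrm{OPT}$.*

The difficulty lies in the second step. The main theorem of [9] (Theorems 1.2 and 5.1 there) is that online rounding loses only a factor $O((\log\log m)^3)$. Li and Xian [10] simplified the argument and reduced the loss to $O(\rho(m))$, where
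$$\rho(m)=\frac{\log\log m}{\log\log\log m}.$$
This matches a lower bound of [9], which we do not reprove. Our contribution is a simpler proof of the rounding theorem in this sharp form.

**Theorem 1.2.** (Theorem 5.1 restated) *Suppose a fractional assignment to $m$ unrelated machines arrives online, and $T$ bounds both its makespan and every job size in its support. A randomized online algorithm, which is not told $T$, rounds it to a schedule of makespan $O(\rho(m)\,T)$ with high probability.*

The whole proof is in Section 5. It uses only Markov's inequality, Jensen's inequality and a union bound over the machines. Together, the two theorems recover the overall guarantee of [9], with the improved factor.

**Corollary 1.1.** *Every restricted assignment instance has good machine weights. Given* OPT *and predictions of such weights with error $\eta$, a randomized online algorithm is $O(\min\{(1+\log\eta)\rho(m),\ \log m\})$-competitive with high probability. If* OPT *is not given, the same holds with $\rho(m)$ replaced by $\rho(m)\log\log m$, which is still $o((\log\log m)^3)$.*

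### 1.1 Related Work

The closest work, and the simplest earlier proof we know, is that of Li and Xian [10]; see [8] for a summary. It has five parts:

1. Small jobs are separated from big ones and rounded independently.
2. The fractional assignment of the big jobs is randomly sparsified.
3. Each big job tries a random machine, and fails if that machine is overloaded.
4. A shattering argument shows that the failed jobs form components of polylogarithmic size.
5. A separate deterministic rounding algorithm, with its own analysis, is run on each component.

The original proof [9] also uses shattering and has further cases. Component sizes likewise drive recent work on stochastic graph balancing [5]. Our proof has no sparsification, no failed jobs, no graph and no Chernoff bounds. What remains is a grouping of sizes by powers of two, one trivial case, and the induction in Lemma 5.2.

Several ingredients are borrowed. Exponential prices go back to Aspnes et al. [3], and the deterministic rounding of [10] offsets an exponential potential by the fractional load. Discarding options that cost more than twice the fractional average is the filtering of Lin and Vitter [11]. Carrying an exponential moment bound in all directions at once is in the spirit of the self-balancing walk of Alweiss, Liu and Sawhney [2]. The averaging of directions in our induction resembles duality for the voter model [7].

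Splitting a machine into one copy per size scale appears in Krishnaswamy, Li and Suriyanarayana [8]. It also appears in work of Cohen, Teh and Wooldridge [6] on online fair division of goods. They obtain a doubly logarithmic loss by making large *deficits* doubly exponentially unlikely, which is a covering counterpart of the bound on *excess* load needed here. We have not compared the two tail arguments in detail, and we claim no priority for this phenomenon.

## 2 Preliminaries

### 2.1 Problem Definition and Notation

There are $m$ machines and a finite sequence of jobs. Job $j$ has size $p_{ij}>0$ on machine $i$, and must be placed irrevocably when it arrives. The *load* $L_i$ is the total size placed on machine $i$, and the *makespan* is $\max_i L_i$. In *restricted assignment*, job $j$ has a single size $p_j$ and may use only a nonempty set $N(j)$ of machines. We write OPT for the optimal makespan.

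In *online rounding*, job $j$ also reveals numbers $x_{ij}\ge0$ with $\sum_i x_{ij}=1$. The benchmark is
$$T=\max\Big\{\max_i\sum_j p_{ij}x_{ij},\ \ \max_{i,j:\,x_{ij}>0}p_{ij}\Big\}.$$

**Technical Assumptions.** As in [9, 10], the adversary is oblivious: the input is fixed before the algorithm draws any random bits. "With high probability" means with probability at least $1-m^{-c}$, for any fixed $c>0$. By adding idle machines we may assume $m\ge100$. We assume nothing about the number of jobs or the range of their sizes.

### 2.2 Predictions

In restricted assignment, positive weights $w$ split job $j$ according to
$$x_{ij}(w)=\frac{w_i}{\sum_{h\in N(j)}w_h}\qquad(i\in N(j)),$$
with $x_{ij}(w)=0$ for $i\notin N(j)$. Call $w$ *good* if this assignment has makespan at most $2\,\mathrm{OPT}$. Any other constant above 1 would serve equally well.

Rescaling weights does not change the assignment. Following [9], we therefore normalize a prediction $\hat w$ so that $\hat w_i\ge w_i$ for all $i$, and define its *error* as $\eta=\max_i\hat w_i/w_i$.

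## 3 Fractional Assignments via Machine Weights

This section is needed only for Theorem 1.1 and Corollary 1.1. The existence of good weights goes back to [1, 9]. We use the standard maximum entropy dual.

**Lemma 3.1.** *Every restricted assignment instance has good weights.*

*Proof.* For $z\in[0,\infty)^m$ let
$$G(z)=2\,\mathrm{OPT}\sum_i z_i+\sum_j p_j\ln\sum_{i\in N(j)}e^{-z_i}.$$
In each inner sum, keep only the machine that receives $j$ in an optimal schedule. This gives $G(z)\ge\mathrm{OPT}\sum_i z_i$, so $G$ attains its minimum. At a minimizer put $w_i=e^{-z_i}$. Then for every $i$,
$$0\le\frac{\partial G}{\partial z_i}=2\,\mathrm{OPT}-\sum_jp_jx_{ij}(w).\qquad\square$$

To tolerate errors we use a smooth version of the weight halving rule of [9]. Let $\ell_i$ be the current fractional load of machine $i$. Algorithm $A(\tau)$ splits each arriving job according to the weights $v_i=\hat w_i\,e^{-\ell_i/(4\tau)}$.

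**Theorem 3.1.** *If $\tau$ is at least the makespan of $x(w)$ and at least every job size, then $A(\tau)$ has makespan at most $4\tau(1+\ln\eta)$. For good weights, any $\tau\ge2\,\mathrm{OPT}$ qualifies.*

*Proof.* Let $r_i=4\tau\ln(\hat w_i/w_i)$. Then $0\le r_i\le4\tau\ln\eta$ and $v_i/w_i=e^{(r_i-\ell_i)/(4\tau)}$. We show by induction that $\ell_i\le r_i+4\tau$ for all $i$.

Suppose this held when each of the jobs $1,\dots,j$ arrived. At those times $v_h\ge w_h/e$ for all $h$. Fix $i$. Among these jobs, those that arrive while $\ell_i\le r_i$ form a prefix, and they leave $\ell_i\le r_i+\tau$. Each later job $k\le j$ sees $v_i\le w_i$, so $x_{ik}(v)\le e\,x_{ik}(w)$. The later jobs therefore add at most $e\tau$ in total. Since $1+e<4$, the bound holds after job $j$. $\square$

## 4 Rounding Algorithm Overview

Consider unit jobs placed into bins. Give each bin a price that is multiplied by $1+a$ when the bin receives a job, and that decays as the bin receives fractional mass. The excess load of a bin is then controlled by the base $1+a$ logarithm of its price. A bound on expected prices only keeps them below $\operatorname{poly}(m)$. We want them to be about $\log m$, so we bound their *exponential* moments.

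An induction on a single price does not close, because whether a bin may be chosen depends on the other prices. However, if we choose only bins that cost at most twice the average, then every price increase is bounded by a *linear* function of the prices. The exponential of a linear form in the new prices is then bounded, in expectation, by an average of exponentials of linear forms in the old prices. So the induction closes once it covers all linear forms with small nonnegative coefficients.

## 5 Online Rounding Algorithm & Analysis

### 5.1 Instance Transformation

For each pair with $x_{ij}>0$, let $d$ be the integer with $2^{d-1}<p_{ij}\le2^d$, and give job $j$ mass $x_{ij}$ on the *bin* $(i,d)$. Each job becomes a probability vector $x=(x_b)$ on bins. Placing the job in bin $(i,d)$ means assigning it to machine $i$.

Let $B$ be the finite set of bins that ever receive mass. The algorithm need not know $B$, because it will not touch a bin before that bin receives mass.

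### 5.2 Rounding into Bins

Fix a parameter $a\ge2$. Every bin $b$ has a *price* $Y_b$, initially 1.

> **Algorithm 1.** When a job with vector $x$ arrives:
>
> 1. If some $x_b>1/(16a)$, place the job in such a bin $b$ and leave the prices unchanged.
> 2. Otherwise let $\bar Y=\sum_b x_bY_b$. Draw a bin $\sigma$ from $x$ conditioned on $Y_\sigma\le2\bar Y$, and place the job there. Multiply $Y_\sigma$ by $1+a$. Then multiply every price $Y_h$, including $Y_\sigma$, by $1-8ax_h$.

In case 2 we have $8ax_h\le1/2$, so prices stay positive. By Markov's inequality, the event on which we condition has probability at least $1/2$ under $x$. Hence
$$\Pr[\sigma=b\mid Y]\le2x_b.\tag{5.1}$$

Let $N_b$ be the number of jobs placed in $b$ so far, and let $F_b$ be the total mass that the jobs so far have on $b$. The first lemma says that prices control loads.

**Lemma 5.1.** *At all times, $N_b\le16aF_b+\log_{1+a}Y_b$.*

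*Proof.* The quantity $N_b-\log_{1+a}Y_b$ starts at 0. We check that each job raises it by at most $16ax_b$.

In case 1 it changes only if the job goes to $b$, and then it rises by $1<16ax_b$. In case 2, any increase of $N_b$ cancels against the factor $1+a$. What remains is $-\log_{1+a}(1-8ax_b)$. This is at most $16ax_b$, because $\ln(1+a)\ge1$ and $-\ln(1-s)\le2s$ for $s\in[0,1/2]$. $\square$

The second lemma says that prices stay small.

**Lemma 5.2.** *After any fixed number of jobs, every $u\in[0,\frac1{4a}]^B$ satisfies*
$$\mathbb E\,e^{\langle u,Y\rangle}\le e^{\|u\|_1}.$$

*Proof.* We use induction on the number of jobs. Initially there is equality. The next job's vector $x$, and hence its case, is fixed in advance. Case 1 changes no price, so consider case 2. Let $Y$ and $Y'$ be the prices before and after the job.

Since $aY_\sigma\le2a\bar Y$,
$$\langle u,Y'\rangle\le\sum_h(1-8ax_h)u_hY_h+2au_\sigma\bar Y.$$
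By (5.1) and the inequalities $0\le2(e^s-1)\le e^{2s}-1$ for $s\ge0$,
$$\mathbb E\big[e^{2au_\sigma\bar Y}\,\big|\,Y\big]\le1+\sum_b2x_b\big(e^{2au_b\bar Y}-1\big)\le\sum_bx_b\,e^{4au_b\bar Y}.$$
Combining the two displays and expanding $\bar Y=\sum_hx_hY_h$ gives
$$\mathbb E\big[e^{\langle u,Y'\rangle}\,\big|\,Y\big]\le\sum_bx_b\,e^{\langle u^b,Y\rangle},\qquad\text{where}\quad u^b_h=(1-8ax_h)\,u_h+8ax_h\cdot\frac{u_b}2 .$$

Each $u^b_h$ is a convex combination of $u_h$ and $u_b/2$. So $u^b$ is a nonrandom vector in $[0,\frac1{4a}]^B$, and the induction hypothesis applies to it. Writing $\bar u=\sum_hx_hu_h$, we have $\|u^b\|_1=\|u\|_1-8a\bar u+4au_b$. Therefore
$$\mathbb E\,e^{\langle u,Y'\rangle}\le e^{\|u\|_1-8a\bar u}\sum_bx_b\,e^{4au_b}\le e^{\|u\|_1-8a\bar u}\,(1+8a\bar u)\le e^{\|u\|_1}.$$
The middle step uses $e^s\le1+2s$ for $s=4au_b\in[0,1]$. $\square$

### 5.3 Bounding the Makespan

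**Theorem 5.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the makespan of Algorithm 1 is at most*
$$\Big(32a+4\log_{1+a}\big(1+4a\ln(m/\delta)\big)\Big)\,T.$$
*For $a=\max\{2,\sqrt{\ln\ln m}\}$ and $\delta=m^{-c}$ with $c$ fixed, this is $O(\rho(m)\,T)$.*

*Proof.* Fix a machine $i$. All sums below run over those $d$ with $(i,d)\in B$. Rounding sizes up to powers of two at most doubles them, so
$$\sum_d2^dF_{(i,d)}\le2\sum_jp_{ij}x_{ij}\le2T.$$
Each $2^d$ is less than $2T$, so the numbers $\pi_d=2^d/(4T)$ sum to at most 1. Put $S_i=\sum_d\pi_d\,(Y_{(i,d)}-1)$, using the final prices. By Lemma 5.1,
$$L_i\le\sum_d2^dN_{(i,d)}\le32aT+4T\sum_d\pi_d\log_{1+a}Y_{(i,d)}\le32aT+4T\log_{1+a}(1+S_i).$$
The last step is Jensen's inequality, with the leftover weight $1-\sum_d\pi_d$ placed on the value 1.

Apply Lemma 5.2 with $u_{(i,d)}=\pi_d/(4a)$ on the bins of machine $i$, and $u=0$ elsewhere. It gives $\mathbb E\,e^{S_i/(4a)}\le1$. By Markov's inequality,
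$$\Pr\big[S_i>4a\ln(m/\delta)\big]\le\delta/m.$$
A union bound over the machines proves the first claim.

For the stated $a$ and $\delta$, we have $a=O(\rho(m))$, $\ \ln(1+4a\ln(m/\delta))=O(\log\log m)$, and $\ln(1+a)\ge\frac12\ln\ln\ln m$. The second claim follows. $\square$

## 6 From Predictions to Schedules

We need a standard way to combine online algorithms.

**Lemma 6.1.** *Any $K$ online algorithms, all fractional or all integral, can be combined into one whose makespan is at most $K$ times the smallest of theirs.*

*Proof.* Simulate all of them on the whole input. For each job, copy the decision of an algorithm whose simulated makespan, including that job, is smallest. The jobs copied from one algorithm add to any machine at most that algorithm's makespan at the last time it was copied. That makespan was then the smallest, so it is at most the smallest final makespan. $\square$

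*Proof of Corollary 1.1.* Good weights exist by Lemma 3.1. Run $A(2\,\mathrm{OPT})$. By Theorem 3.1 and $p_j\le\mathrm{OPT}$, its output has $T\le8(1+\ln\eta)\,\mathrm{OPT}$. This output is a deterministic function of the input and the predictions, so Theorem 5.1 applies to it.

Finally, use Lemma 6.1 to combine the rounded schedule with the greedy algorithm, which places each job on a least loaded feasible machine. Azar, Naor and Rom [4] proved that greedy is $O(\log m)$-competitive for restricted assignment. Appendix A treats the case where OPT is not given. $\square$

## 7 Conclusion

Optimal online rounding for makespan follows from one invariant on the exponential moments of the prices. The algorithm needs no estimate of $T$, and it updates only the bins in the support of the arriving job. Knowledge of OPT matters only in the fractional step, where removing it costs us a factor $\log\log m$. We do not know whether such a loss is necessary when both OPT and $\eta$ are unknown.

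## References

[1] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, pages 99–108, 2018.

[2] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3):486–504, 1997.

[4] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2):221–237, 1995.

[5] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.

[6] S. Cohen, N. Teh, and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

[7] R. A. Holley and T. M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.*, 3(4):643–663, 1975.

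[8] R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. In *STOC*, 2023. arXiv:2211.16216.

[9] S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *SODA*, 2020.

[10] S. Li and J. Xian. Online unrelated machine load balancing with predictions revisited. In *ICML*, PMLR 139, pages 6523–6532, 2021.

[11] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

## A Doubling When OPT Is Unknown

We prove the last sentence of Corollary 1.1. For $\beta\ge1$, define a fractional algorithm $D_\beta$ as follows. It starts by running $A(\tau)$ with $\tau=p_1$. Whenever the next job would push the makespan of the current run above $4\tau\beta$, it doubles $\tau$ and retries that job in a fresh run, whose loads start at zero. The retries end at the latest when $4\tau\beta$ reaches the size of the job.

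Suppose $\beta\ge1+\ln\eta$. The hypothesis of Theorem 3.1 passes to subsequences of the jobs, so no doubling occurs once $\tau\ge2\,\mathrm{OPT}$. As $p_1\le\mathrm{OPT}$, we have $\tau<4\,\mathrm{OPT}$ throughout. Summing $4\tau\beta$ over the runs shows that $D_\beta$ has makespan at most $32\beta\,\mathrm{OPT}$.

Use Lemma 6.1 to combine the $O(\log\log m)$ algorithms $D_\beta$ for which $\beta$ is a power of two in $[1,\,2(1+\ln m)]$. Round the result with Algorithm 1 and combine it with greedy, as in Section 6.

If $\eta\le m$, one of these $\beta$ lies in $[1+\ln\eta,\ 2(1+\ln\eta)]$. The fractional makespan is then $O((1+\log\eta)\log\log m)\cdot\mathrm{OPT}$, and rounding multiplies this bound by $O(\rho(m))$. If $\eta>m$, the minimum in the corollary is $\Theta(\log m)$, which greedy already attains. $\square$
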